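# A short convergence proof for *s*-step variants of gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alvarez-Dios, Cabaleiro and Casal introduced an *s*-step General Orthogonalization Algorithm for nonsingular linear systems of order $n$. It depends on two parameter matrices with positive definite symmetric part. They proved that, in exact arithmetic and when certain Krylov subspaces have full dimension, it reaches the solution in at most $[n/s]$ iterations. We give a shorter proof, which does not identify the search space with a Krylov subspace. Cancelling one factor of the iteration operator in a shortest linear relation shows that a block of directions can lose rank only in the iteration that solves the system. The theorem then follows by counting dimensions. If a singular last Gram matrix is handled by its pseudoinverse, the bound $\lceil n/s\rceil$ holds without the dimension hypothesis. We also prove the two accompanying error estimates directly. The same estimates hold for the Orthomin variant and imply its convergence.

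*Keywords:* Iterative methods; *s*-step; Finite termination; Orthomin

## 1. Introduction

On a parallel computer, the inner products of an iterative linear solver force the processors to synchronize. The *s*-step methods of Chronopoulos and Gear [1] and Chronopoulos [2] lower this cost by generating $s$ directions at a time and treating them as one block. Their analysis must rule out that a block becomes linearly dependent while the solution is still out of reach.

Alvarez-Dios, Cabaleiro and Casal [3] unified many of these methods in an *s*-step variant (*s*-GOA) of the General Orthogonalization Algorithm (GOA) presented by Joly [4]. Their main theorem [3, Theorem 3.1] is the finite termination of the *s*-GOA. It is accompanied by two error estimates [3, Theorem 3.2] and by a convergence theorem for the truncated method, the *s*-step Orthomin($m$) [3, Theorem 4.1].

Our aim is a simpler proof of the termination theorem under the same assumptions: exact arithmetic, a nonsingular system, and parameter matrices with positive definite symmetric part. The proof consists of the usual Gram–Schmidt induction, one cancellation argument and a dimension count. We also prove the other two theorems, with the same constants. Only elementary linear algebra is used, and no result of [3] or [4] is assumed.

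Section 2 fixes the notation and reviews the earlier arguments. Section 3 states the algorithm and proves termination and the error estimates. Section 4 treats the Orthomin($m$) variant, Section 5 lists some particular cases, and Section 6 concludes.

## 2. Background

All matrices are real and arithmetic is exact. We write $B^S=\frac12(B+B^t)$ for the symmetric part of $B$ and $\|\cdot\|$ for the 2-norm. The subspace spanned by some vectors, or by the columns of some matrices, is denoted by $\mathcal L\{\cdots\}$. The Krylov subspaces are $\mathcal K_k(B,v)=\mathcal L\{v,Bv,\dots,B^{k-1}v\}$.

Throughout, $A$ is a nonsingular matrix of order $n$, $c$ is the solution of $Ax=b$, and $s\ge1$ is an integer. The parameter matrices $H$ and $K$ have order $n$, and **$H^S$ and $K^S$ are positive definite**. With the Cholesky factorization $K^S=LL^t$, put

$$N=A^tH^SA,\qquad M=L^tNL,\qquad T=KN. \tag{1}$$

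The matrices $N$ and $M$ are symmetric positive definite. Orthogonality always refers to the inner product $(u,v)_N=u^tNv$, whose norm is $\|\cdot\|_N$. We have

$$(v,Tv)_N=(Nv)^tK^S(Nv)>0\qquad\text{for all }v\neq0. \tag{2}$$

In particular, $T$ and $K$ are nonsingular. An iterate $x_i$ has error $e_i=c-x_i$ and residual $r_i=b-Ax_i=Ae_i$. Its general residual and its error functional are

$$g_i=A^tH^Sr_i=Ne_i,\qquad E_i=r_i^tHr_i=\|e_i\|_N^2. \tag{3}$$

The termination proofs for *s*-step methods that we know first show that the directions span a Krylov subspace. In [3], which follows [1,2], this takes seven orthogonality identities and a chain of subspace equalities. The equalities need separate inductions, and the hardest inclusion requires showing that the leading coefficient of a residual polynomial does not vanish. The error estimates are then imported from [4] by comparison with the GOA. The Orthomin theorem has a separate proof through four more lemmas. (For the contents of [2] and [4] we rely on the account in [3].)

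We replace the identification of subspaces by Lemma 3.2. We have not seen its proof elsewhere, but it has close relatives. Its case $s=1$ is the classical argument that the Generalized Conjugate Residual method does not break down [5], [6, Theorem 2]. Its conclusion is a block form of the lucky breakdown of GMRES [7]. The inclusion (10) on which it rests is akin to the choice of basis in Simpler GMRES [8] and in its adaptive version [9].

The other ingredients are known ideas, which we prove in the form needed. Lemma 3.1 is the standard projection property [5]. Chronopoulos and Kim [10, Section 3] point out that each *s*-step Orthomin iteration contains an *s*-step Minimal Residual iteration; see also [11, Lemma 3.1]. Bounding the error through a polynomial $(1-\alpha t)^k$ is done in [5]. The constants in Lemma 3.3 are Joly's, and the first is related to Starke's field of values bound [12]. Liesen and Tichý [13] obtain the operator norm form of that bound from a min–max theorem. We use instead an explicit $\alpha$ and the usual computation for strongly monotone and cocoercive operators (see [14] for these notions).

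## 3. Convergence of the *s*-step General Orthogonalization Algorithm

To cover the full and the truncated methods together, let $J_i$ index the earlier blocks that are kept at iteration $i$. We assume that

$$J_0=\emptyset,\qquad J_{i+1}\subset J_i\cup\{i\}. \tag{4}$$

The ***s*-GOA** is the case $J_i=\{0,\dots,i-1\}$, and the GOA is the *s*-GOA with $s=1$.

**Algorithm 3.1.** Choose $x_0\in\mathbb R^n$.

**For** $i=0,1,2,\dots$, as long as $r_i\ne0$, **Do**

$$Q_i=\big(Kg_i\,\big|\,(KN)Kg_i\,\big|\cdots\big|\,(KN)^{s-1}Kg_i\big) \tag{5}$$

$$P_i=Q_i-\sum_{j\in J_i}P_jW_j^{+}P_j^tNQ_i,\qquad W_i=P_i^tNP_i \tag{6}$$

$$x_{i+1}=x_i+P_iW_i^{+}P_i^tg_i \tag{7}$$

**EndFor.**

Here $W^+$ is the Moore–Penrose pseudoinverse. The algorithms of [3] use $W^{-1}$, so they coincide with Algorithm 3.1 whenever they are defined.

Since $\ker W_j=\ker P_j$, the matrix $W_j$ is nonsingular exactly when $P_j$ has rank $s$. In every case $W_j$ and $P_j^t$ have the same range. Thus $\Pi_j=P_jW_j^+P_j^tN$ satisfies $P_j^tN(I-\Pi_j)=0$, and it is the orthogonal projector onto $\mathcal L\{P_j\}$. By (3), the algorithm reads

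$$Q_i=(Te_i\,|\cdots|\,T^se_i),\qquad P_i=Q_i-\sum_{j\in J_i}\Pi_jQ_i,\qquad e_{i+1}=e_i-\Pi_ie_i. \tag{8}$$

Put $U_i=\mathcal L\{P_j: j\in J_i\}$ and $V_i=U_i+\mathcal L\{Q_i\}$.

**Lemma 3.1.** *For any index sets satisfying (4):*

(a) *For every iterate $x_i$, the vector $e_i$ and the subspaces $\mathcal L\{P_j\}$, $j\in J_i$, are mutually orthogonal.*

(b) *If iteration $i$ is carried out, then $V_i=U_i+\mathcal L\{P_i\}$, $\;e_i-e_{i+1}\in V_i$ and $e_{i+1}\perp V_i$.*

**Proof.** Statement (a) is trivial for $i=0$. Assume it for $i$. Then $\sum_{j\in J_i}\Pi_j$ is the orthogonal projector onto $U_i$. Hence the columns of $P_i$ are orthogonal to $U_i$ and differ from those of $Q_i$ by vectors of $U_i$. The vector $e_{i+1}=e_i-\Pi_ie_i$ is orthogonal to $\mathcal L\{P_i\}$. It is also orthogonal to $U_i$, because both $e_i$ and $\Pi_ie_i$ are. This gives (b) for $i$ and, by (4), (a) for $i+1$. □

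In the *s*-GOA no block is discarded, so $U_{i+1}=V_i$. Therefore

$$U_i=\mathcal L\{T^ke_j:\ 0\le j<i,\ 1\le k\le s\},\qquad e_j-e_i\in U_i\quad(j\le i). \tag{9}$$

The matrix $T^{-1}$ sends a generator $T^ke_j$ of $U_i$ to another generator if $k\geq2$, and to $e_j\in e_i+U_i$ if $k=1$. Thus

$$T^{-1}U_i\subset U_i+\mathcal L\{e_i\}. \tag{10}$$

This inclusion gives the key step.

**Lemma 3.2.** *In the s-GOA, if $W_i$ is singular then $x_{i+1}=c$.*

**Proof.** There is $y\neq0$ with $P_iy=0$, and so $Q_iy\in U_i$. Hence there is a relation

$$y_1Te_i+y_2T^2e_i+\dots+y_kT^ke_i\in U_i,\qquad y_k\ne0,\quad 1\le k\le s. \tag{11}$$

Choose one with $k$ least. As $e_i\neq0$ and $e_i\perp U_i$, (2) shows that $Te_i\notin U_i$, so $k\ge2$. Apply $T^{-1}$ to (11). By (10), there is $\gamma\in\mathbb R$ such that

$$\gamma e_i+y_2Te_i+\dots+y_kT^{k-1}e_i\in U_i.$$

The minimality of $k$ forces $\gamma\ne0$, and so $e_i\in V_i$. By Lemma 3.1(b), $e_{i+1}$ then lies in $V_i$ and is orthogonal to $V_i$. Hence $e_{i+1}=0$. □

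The main theorem now follows by counting.

**Theorem 3.1.** *For every $x_0$, the s-GOA reaches the solution $c$ after $\nu\le\lceil n/s\rceil$ iterations, and every $W_i$ except possibly the last is nonsingular. Suppose moreover that the hypothesis of [3],*

$$\dim\mathcal K_{s(i+1)}(KN,Kg_0)=s(i+1), \tag{12}$$

*holds at each iteration $i$ that is carried out. Then every $W_i$ is nonsingular and $\nu\le\lfloor n/s\rfloor$.*

**Proof.** Let $x_i\ne c$ be an iterate. By Lemma 3.2, the matrices $W_0,\dots,W_{i-1}$ are nonsingular, so $P_0,\dots,P_{i-1}$ have rank $s$. These blocks and the nonzero vector $e_i$ are mutually orthogonal, whence $si+1\le n$. This proves the first assertion.

Since $e_\nu=0$, (10) gives $T^{-1}U_\nu\subset U_\nu$, and so $TU_\nu=U_\nu$. Also $e_0\in U_\nu$ by (9), and $Kg_0=Te_0$. Therefore

$$\mathcal K_k(KN,Kg_0)\subset U_\nu\qquad\text{for all }k. \tag{13}$$

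If $\nu\geq1$ and (12) holds for $i=\nu-1$, then $\dim U_\nu\ge s\nu$. The $s\nu$ columns of $P_0,\dots,P_{\nu-1}$ span $U_\nu$, so they are independent. Thus $W_{\nu-1}$ is nonsingular and $s\nu\le n$. □

This completes the proof of [3, Theorem 3.1]. The Krylov structure, which is the starting point in [3], can now be read off as a consequence.

**Observation.** Write $\mathcal K_k=\mathcal K_k(T,Te_0)$ and $d=\dim\mathcal K_n$, and let $x_0\neq c$. The following facts about the *s*-GOA are not needed later.

- *$U_i=\mathcal K_{si}$ for $0\le i\le\nu$.* If $U_i\subset\mathcal K_{si}$, then $e_i\in e_0+\mathcal K_{si}$, and so $U_{i+1}\subset\mathcal K_{s(i+1)}$. Hence the inclusion always holds. It is an equality for $i<\nu$ because $\dim U_i=si$, and for $i=\nu$ by (13).

- *$\nu=\lceil d/s\rceil$.* By the previous item and (13), $d=\dim U_\nu\le s\nu$. Moreover $U_\nu$ contains $U_{\nu-1}$ and the nonzero vector $e_{\nu-1}\perp U_{\nu-1}$, so $d>s(\nu-1)$.

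- *$x_i$ is the GOA iterate of index $\min(si,d)$.* Both are the unique point of $x_0+\mathcal K_{si}$ whose error is orthogonal to $\mathcal K_{si}$.

- *If (12) is imposed only when $s(i+1)\le n$, the bracket $[n/s]$ in [3] must be rounded up.* Take $A=\operatorname{diag}(1,2,3)$, $H=A^{-1}$, $K=I$, $e_0=(1,1,1)^t$ and $s=2$. Then $d=3$, $\nu=2$ and $W_1$ is singular. Theorem 3.1 covers both readings of the hypothesis.

For the error estimates, set

$$\kappa=\operatorname{cond}(M)=\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)},\qquad \mu=\lambda_{\min}\big(L^t(K^{-1})^SL\big).$$

We have $\mu>0$, because $(Ku)^tK^{-1}(Ku)=u^tK^Su>0$ for $u\ne0$. Define

$$q=1-\frac{\mu}{\kappa}\qquad\text{or, optionally when $K$ is symmetric,}\qquad q=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2. \tag{14}$$

**Lemma 3.3.** *For either choice in (14), there is $\alpha\in\mathbb R$ such that $\|v-\alpha Tv\|_N^2\le q\,\|v\|_N^2$ for all $v\in\mathbb R^n$. In particular, $0\le q<1$.*

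**Proof.** Write $v=Lu$ and $Tv=Lz$, so that $\|v\|_N^2=u^tMu$ and $\|Tv\|_N^2=z^tMz$. For the first choice, take $\alpha=\mu/\lambda_{\max}(M)$. By (2),

$$(v,Tv)_N=\|L^tNv\|^2=\|Mu\|^2\ge\lambda_{\min}(M)\,\|v\|_N^2.$$

Since $Nv=K^{-1}Tv$, we also have

$$(v,Tv)_N=z^tL^tK^{-1}Lz\ge\mu\|z\|^2\ge\alpha\|Tv\|_N^2.$$

Expanding the square and using the second inequality and then the first, we get

$$\|v-\alpha Tv\|_N^2\le\|v\|_N^2-\alpha(v,Tv)_N\le\Big(1-\frac\mu\kappa\Big)\|v\|_N^2.$$

If $K$ is symmetric, then $K=LL^t$ and $Tv=LMu$. Take $\alpha=2/(\lambda_{\min}(M)+\lambda_{\max}(M))$. Every eigenvalue $\lambda$ of $M$ satisfies $|1-\alpha\lambda|\le(\kappa-1)/(\kappa+1)$. Therefore

$$\|v-\alpha Tv\|_N^2=u^tM(I-\alpha M)^2u\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2u^tMu.\qquad\square$$

The next result contains [3, Theorem 3.2].

**Theorem 3.2.** *For any index sets satisfying (4), and in particular for the s-GOA, each iteration gives $E_{i+1}\le q^sE_i$. Hence every iterate satisfies*

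$$E_i\le E_0\left(1-\frac{\lambda_{\min}(L^t(K^{-1})^SL)}{\operatorname{cond}(M)}\right)^{si}, \tag{15}$$

*and, if $K$ is symmetric,*

$$E_i\le E_0\left(\frac{\operatorname{cond}(M)-1}{\operatorname{cond}(M)+1}\right)^{2si}. \tag{16}$$

**Proof.** By Lemma 3.1(b), $e_{i+1}$ is the vector of least $N$-norm in $e_i+V_i$. This set contains $(I-\alpha T)^se_i$, because $Te_i,\dots,T^se_i\in V_i$. Applying Lemma 3.3 $s$ times gives

$$E_{i+1}\le\|(I-\alpha T)^se_i\|_N^2\le q^sE_i.\qquad\square$$

## 4. Convergence of the *s*-step Orthomin($m$) method

For an integer $m\geq0$, the *s*-step Orthomin($m$) method keeps only the last $m$ blocks. It is Algorithm 3.1 with

$$J_i=\{j:\ \max(0,i-m)\le j<i\}.$$

These sets satisfy (4), so no further lemma is needed.

**Theorem 4.1.** *For every $m\ge0$ and every $x_0$, the iterates of the s-step Orthomin($m$) method satisfy (15), and also (16) if $K$ is symmetric. Moreover,*

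$$\|r_i\|^2\le\operatorname{cond}(H^S)\,q^{si}\,\|r_0\|^2.$$

*Thus either the method stops at the solution or $\lim_{i\to\infty}r_i=0$.*

**Proof.** Apply Theorem 3.2, and use $\lambda_{\min}(H^S)\|r_i\|^2\le E_i$, $\;E_0\le\lambda_{\max}(H^S)\|r_0\|^2$ and $0\le q<1$. □

This contains [3, Theorem 4.1] and adds a rate that does not depend on $m$.

**Remark.** Lemma 3.2 uses that all blocks are kept, and we do not claim it for the truncated method. The Orthomin recurrences of [3] presuppose that each $W_i$ is invertible. Theorem 4.1 applies to them whenever they are defined, and otherwise to their continuation by pseudoinverses.

## 5. Particular cases

Table 1 lists choices of $H$ and $K$ from [3] that satisfy the assumptions of Section 2, together with the resulting operator $T$. When $K$ is symmetric, $T=LML^{-1}$, so $\operatorname{cond}(M)$ in (16) is the ratio of the extreme eigenvalues of $T$. In the last two rows this ratio is $\operatorname{cond}(A)^2$.

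**Table 1.** Methods covered by the theorems (s.p.d. means symmetric positive definite).

| Method | Condition | $H$ | $K$ | $T$ |
|---|---|---|---|---|
| *s*-Conjugate Gradient | $A$ s.p.d. | $A^{-1}$ | $I$ | $A$ |
| Preconditioned *s*-Conjugate Gradient | $A$, $K$ s.p.d. | $A^{-1}$ | $K$ | $KA$ |
| *s*-Conjugate Residual | $A$ s.p.d. | $I$ | $A^{-1}$ | $A$ |
| *s*-Generalized Conjugate Residual | $A^S$ s.p.d. | $I$ | $(A^{-1})^t$ | $A$ |
| *s*-Normal Equation | $A$ nonsingular | $I$ | $I$ | $A^tA$ |
| *s*-Minimal Error | $A$ nonsingular | $(AA^t)^{-1}$ | $A^tA$ | $A^tA$ |

The *s*-Biconjugate Gradient method has indefinite parameter matrices. It lies outside both these theorems and those of [3].

## 6. Conclusions

Finite termination of the *s*-GOA follows from three facts: each iteration is an orthogonal projection, $(v,Tv)_N\neq0$ for $v\neq0$, and $T^{-1}U_i\subset U_i+\mathcal L\{e_i\}$. The Krylov description of the search space and the equivalence with the GOA come afterwards as consequences. The dimension hypothesis of [3] serves only to give the last block full rank. The error estimates need just the projection property and a comparison with $s$ steps of a stationary iteration, so they hold unchanged for Orthomin($m$). All these statements concern exact arithmetic, and we make no claim about numerical stability.
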